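\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pp}{\mathcal{P}_p(Y)}
\newcommand{\dn}{^{\downarrow}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\exepi}{\mathfrak{E}pi}
\DeclareMathOperator{\wsup}{WSup}
\DeclareMathOperator{\winf}{WInf}
\DeclareMathOperator{\wmax}{WMax}
\DeclareMathOperator{\wmin}{WMin}

\title{A Short Proof of the Epigraph Representations and of Lagrange and Fenchel--Lagrange Duality for Vector Optimization Problems}
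\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the cone-constrained vector problem
\[
({\rm VP})\qquad \winf\{F(x): x\in C,\ G(x)\in -S\}
\]
with feasible set $A$, Dinh and Long gave three representations of the epigraph of the conjugate mapping $(F+I_A)^*$. They showed that each is equivalent to a stable vector Farkas lemma and to stable strong duality for a Lagrange or Fenchel--Lagrange dual problem. We give a short proof of these results under the original hypotheses. All the statements reduce to one identity between open subsets of the objective space. The three cases of that identity are proved together by separating one convex set from the origin. No scalar duality theorem and no sum rule for conjugates is used.
\end{abstract}

\noindent\textbf{AMS classification:} 49N15; 90C25; 90C29; 90C46; 90C48

\noindent\textbf{Keywords:} weak supremum; conjugate mappings; extended epigraphs; vector Farkas lemmas; Fenchel--Lagrange duality.

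\section{Introduction}

Let $X,Y,Z$ be real topological vector spaces, with $Y$ and $Z$ ordered by convex cones $K$ and $S$. The subject of this note is the problem
\[
({\rm VP})\qquad \winf\{F(x): x\in C,\ G(x)\in -S\},
\]
given by proper mappings $F\colon X\to Y\cup\{+\infty_Y\}$, $G\colon X\to Z\cup\{+\infty_Z\}$ and a set $C\subset X$. Its feasible set $A:=C\cap G^{-1}(-S)$ is always supposed to meet $\dom F$.

When $Y=\mathbb R$, the Lagrange dual problem and two Fenchel--Lagrange dual problems arise by splitting the Lagrangian into one, two or three summands and conjugating each summand (see \cite{Bot,DNV}). Conjugate dual problems for vector objectives are studied in \cite{ABW,BGW,Tanino}, among other works. Dinh and Long \cite{DL} carried the three splittings over to (VP). Their main result \cite[Theorem 4.1]{DL} represents $\epi(F+I_A)^*$ by each splitting, under a Slater condition and up to two continuity conditions. Their Theorems 5.1 and 6.1 convert the representations into Farkas lemmas and duality theorems.

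The proof in \cite{DL} is sequential. The first representation is quoted from \cite{DGLL}; a proof by scalarization and scalar Lagrange duality is in \cite[Theorem 3.9]{DGLLpre}. Each of the other two needs a further separation, which is passed through a sum rule for extended epigraphs. The sequel \cite{DLpert} separates once, for a general perturbation mapping. It keeps the calculus of sets developed in \cite{DL}, treats positivity of the multiplier separately, and reaches (VP) by specialization through a class of composite problems.

Our aim is a direct proof, and two observations provide it. First, the representation, the Farkas lemma and the duality statement are all forms of the identity \eqref{eq:key} below, which involves only ordinary sums of sets. Second, the three regularity conditions need not be used in successive separations, nor merged into one condition on a perturbation mapping. After a single separation, each of them removes one component of a degenerate separating functional.

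The ingredients are classical. The facts on weak suprema go back to Nieuwenhuis \cite{Nieu} and Tanino \cite{Tanino}. Handling such sets through the lower or upper sets they generate is the viewpoint of L\"ohne and Tammer \cite{LT}. The set we separate comes from the usual Fenchel--Lagrange perturbation of the arguments, as in \cite{Bot,DLpert}. Excluding a degenerate functional by Slater's condition and then forming a rank-one operator is standard in the Lagrange case; see \cite[Theorem 3.8 and Section 4]{HLRT}. What we add is the reduction to \eqref{eq:key} and one argument for all three cases. The only result used without proof is the separation theorem.

Section 2 fixes notation, and Section 3 contains two lemmas that involve no convexity. Section 4 proves the representation theorem. The Farkas lemmas and the duality theorems are read off in Sections 5 and 6. The known facts on weak suprema are proved in Appendix A.

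\section{Preliminaries, Notation and First Results}

Cones contain the origin, $K\ne Y$, and a point $e\in\inte K$ is fixed. Thus $0\notin\inte K$ and $K+\inte K=\inte K+\inte K=\inte K$. We use the separation theorem in the following form (see \cite[Theorem 3.4(a)]{Rudin}): \emph{if a convex subset of a real topological vector space has an interior point and does not contain $0$, then some nonzero continuous linear functional is nonnegative on it.}

\medskip
\emph{Weak Suprema and Lower Sets.}
Write $y<_Ky'$ if $y'-y\in\inte K$, and $z\leqq_S z'$ if $z'-z\in S$. We adjoin to $Y$ elements $\pm\infty_Y$, with the usual arithmetic and with $-\infty_Y<_Ky<_K+\infty_Y$ for $y\in Y$.

\begin{definition}[\cite{BGW,Tanino}]
For $M\subset Y^\bullet:=Y\cup\{\pm\infty_Y\}$, the set $\wsup M$ consists of those $v\in Y^\bullet$ such that $v<_Km$ for no $m\in M$, while every $w<_Kv$ satisfies $w<_Km$ for some $m\in M$. Further,
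\[
\winf M:=-\wsup(-M),\qquad \wmax M:=M\cap\wsup M,\qquad \wmin M:=M\cap\winf M.
\]
\end{definition}

So $\wmin M$ is the set of $v\in M$ such that $m<_Kv$ for no $m\in M$. As in \cite{DL}, $\Pp$ is the family of sets $U\subset Y$ for which $U-\inte K$, $U$ and $U+\inte K$ partition $Y$. The relation $U\preccurlyeq_KV$ means that $v<_Ku$ for no $u\in U$ and $v\in V$.

For nonempty $M\subset Y\cup\{+\infty_Y\}$ put
\[
M\dn:=\{y\in Y: y<_Km\text{ for some }m\in M\}.
\]
This set is $M-\inte K$ if $M\subset Y$, and $Y$ otherwise. It is nonempty and open, and
\begin{equation}\label{eq:down}
M\dn-K=M\dn,\qquad (M+N)\dn=M\dn+N\dn .
\end{equation}
The next proposition is known (compare \cite[Proposition 2.1 and Lemma 3.6]{HLRT}). It shows that $\wsup M$ and $M\dn$ determine each other.

\begin{proposition}\label{prop}
Let $\emptyset\ne M\subset Y\cup\{+\infty_Y\}$.
\begin{itemize}
\item[\rm(i)] If $M\dn=Y$, then $\wsup M=\{+\infty_Y\}$. Otherwise $\wsup M\in\Pp$ and
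\begin{equation}\label{eq:wsup}
\wsup M=\{y\in Y\setminus M\dn:\ y-\inte K\subset M\dn\}.
\end{equation}
\item[\rm(ii)] $(\wsup M)\dn=M\dn$, and a point $y\in Y$ lies in $\wsup M+K$ if and only if $y\notin M\dn$.
\item[\rm(iii)] For $U,V\in\Pp$, one has $U\preccurlyeq_KV$ if and only if $U\dn\subset V\dn$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix A.
\end{proof}

\emph{Mappings and Their Conjugates.}
A mapping $H\colon X\to Y\cup\{+\infty_Y\}$ is \emph{proper} if $\dom H:=H^{-1}(Y)$ is nonempty. It is \emph{$K$-convex} if $\{(x,y):x\in\dom H,\ y\in H(x)+K\}$ is convex. Continuity at a point includes finiteness near that point. The same terms apply to $Z$ and $S$.

The indicator $I_C$ equals $0$ on $C$ and $+\infty_Y$ elsewhere. We write $\Lc(X,Y)$ for the continuous linear mappings and $\Lc_+(S,K):=\{T\in\Lc(Z,Y):T(S)\subset K\}$. The composition $T\circ G$ equals $+\infty_Y$ outside $\dom G$. For proper $H$ and $L\in\Lc(X,Y)$,
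\begin{align*}
H^*(L)&:=\wsup\,(L-H)(X)=\wsup\,(L-H)(\dom H),\\
\epi H^*&:=\{(L,y)\in\Lc(X,Y)\times Y: y\in H^*(L)+K\}.
\end{align*}

\section{Extended Epigraphs and Two Basic Lemmas}

\subsection{Extended Epigraphs and Their Sums}

The following notions are needed to state the representations.

\begin{definition}[\cite{DL}]
For $U,V\in\Pp\cup\{\{+\infty_Y\}\}$ let $U\uplus V:=\wsup(U+V)$. For a proper mapping $H$ and sets $\mathcal M,\mathcal N$ of pairs $(L,U)$, let
\begin{align*}
\exepi H^*&:=\{(L,U)\in\Lc(X,Y)\times\Pp: H^*(L)\ne\{+\infty_Y\},\ H^*(L)\preccurlyeq_KU\},\\
\mathcal M\boxplus\mathcal N&:=\{(L+L',U\uplus U'):(L,U)\in\mathcal M,\ (L',U')\in\mathcal N\},\\
\Psi(\mathcal M)&:=\{(L,y)\in\Lc(X,Y)\times Y: y\in U\text{ for some }(L,U)\in\mathcal M\}.
\end{align*}
\end{definition}

By \eqref{eq:down} and Proposition \ref{prop}(ii), $(U\uplus V)\dn=U\dn+V\dn$. Since $\wsup M$ depends only on $M\dn$, it follows that for nonempty $M_1,\dots,M_n\subset Y$,
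\begin{equation}\label{eq:sum}
\wsup M_1\uplus\dots\uplus\wsup M_n=\wsup(M_1+\dots+M_n).
\end{equation}

\subsection{Basic Lemmas}

The first lemma eliminates $\exepi$, $\boxplus$ and $\Psi$.

\begin{lemma}[Sums of extended epigraphs]\label{lem:sum}
Let $H_1,\dots,H_n$ be proper and $(L,y)\in\Lc(X,Y)\times Y$. Then $(L,y)\in\Psi(\exepi H_1^*\boxplus\dots\boxplus\exepi H_n^*)$ if and only if there are $L_1,\dots,L_n\in\Lc(X,Y)$ with sum $L$ such that
\[
y\notin\Big[\sum_{j=1}^n(L_j-H_j)(\dom H_j)\Big]\dn .
\]
\end{lemma}

\begin{proof}
Fix $L_1,\dots,L_n$ with sum $L$. Put $M_j:=(L_j-H_j)(\dom H_j)$ and $M:=\sum_jM_j$.

Suppose $y\in U:=U_1\uplus\dots\uplus U_n$, where $(L_j,U_j)\in\exepi H_j^*$. By Proposition \ref{prop}, $U\in\Pp$ and $U_j\dn\supset M_j\dn$. Hence $y\notin U\dn=\sum_jU_j\dn\supset M\dn$.

Conversely, suppose $y\notin M\dn$. Then no $M_j\dn$ equals $Y$, and $y\in k+\wsup M=\wsup(k+M)$ for some $k\in K$. Take $U_1:=\wsup(k+M_1)$ and $U_j:=\wsup M_j$ for $j>1$. As $M_1\dn\subset k+M_1\dn$, Proposition \ref{prop} gives $(L_j,U_j)\in\exepi H_j^*$ for all $j$. By \eqref{eq:sum}, $y\in U_1\uplus\dots\uplus U_n$.
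\end{proof}

The second lemma does the same for strong duality. It is needed only in Section 6.

\begin{lemma}[Attainment]\label{lem:att}
Let $M$ and $M_d$ $(d\in D\ne\emptyset)$ be nonempty subsets of $Y$ with $M\dn\subset M_d\dn$ for all $d$. Then
\[
M\dn=\bigcap_{d\in D}M_d\dn\quad\Longleftrightarrow\quad \wsup M=\wmin\bigcup_{d\in D}\wsup M_d .
\]
\end{lemma}

\begin{proof}
Put $U:=\wsup M$ and $N:=\bigcup_d\wsup M_d$. If $M\dn=Y$, then $U=N=\{+\infty_Y\}$ and both sides hold. Otherwise $U\in\Pp$. Moreover $N$ misses $M\dn=U-\inte K$, because $\wsup M_d$ misses $M_d\dn$.

($\Rightarrow$) Let $u\in U$. Then $u\notin M_d\dn$ for some $d$, while $u-\inte K\subset M\dn\subset M_d\dn$. So $u\in N$ by \eqref{eq:wsup}, and $u\in\wmin N$ because $u-\inte K$ misses $N$. Every element of $N\setminus U$ belongs to $(U+\inte K)\cup\{+\infty_Y\}$. It therefore lies strictly above a point of $U\subset N$ and is not in $\wmin N$.

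($\Leftarrow$) If $y\in Y\setminus M\dn$, then $y\in U+K\subset N+K$. By Proposition \ref{prop}(ii), $y\notin M_d\dn$ for some $d$.
\end{proof}

\section{Representations of the Epigraph of $(F+I_A)^*$}

With $T$ ranging over $\Lc_+(S,K)$, the three sets of \cite{DL} are
\begin{align*}
\A_1&:=\Psi\Big(\bigcup_T\exepi(F+I_C+T\circ G)^*\Big),\\
\A_2&:=\Psi\Big(\exepi F^*\boxplus\bigcup_T\exepi(I_C+T\circ G)^*\Big),\\
\A_3&:=\Psi\Big(\exepi F^*\boxplus\exepi I_C^*\boxplus\bigcup_T\exepi(T\circ G)^*\Big).
\end{align*}
Thus $\A_i$ splits the Lagrangian into $i$ proper summands $(H_1,\dots,H_i)$, namely
\[
(F+I_C+T\circ G),\qquad (F,\ I_C+T\circ G),\qquad (F,\ I_C,\ T\circ G).
\]
For $L\in\Lc(X,Y)$, let $D_i(L)$ be the set of tuples $d=(T,L_1,\dots,L_i)$ with $T\in\Lc_+(S,K)$, $L_j\in\Lc(X,Y)$ and $\sum_jL_j=L$. Put
\[
M_L:=(L-F)(A\cap\dom F),\qquad M_d:=\sum_{j=1}^i(L_j-H_j)(\dom H_j).
\]
Unions commute with $\boxplus$ and $\Psi$. So Proposition \ref{prop}(ii) and Lemma \ref{lem:sum} give, for $y\in Y$,
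\begin{equation}\label{eq:dict}
\begin{aligned}
(L,y)\in\epi(F+I_A)^*&\iff y\notin M_L\dn,\\
(L,y)\in\A_i&\iff y\notin M_d\dn\ \text{ for some }d\in D_i(L).
\end{aligned}
\end{equation}
Hence the equality $\epi(F+I_A)^*=\A_i$ says exactly that
\begin{equation}\label{eq:key}
M_L\dn=\bigcap_{d\in D_i(L)}M_d\dn\qquad\text{for all }L\in\Lc(X,Y).
\end{equation}
One inclusion always holds. If $x\in A\cap\dom F$, then $(L-F)(x)-T(G(x))\in M_d$ and $T(G(x))\in-K$. So $M_L\subset M_d-K$, and
\begin{equation}\label{eq:weak}
M_L\dn\subset M_d\dn\qquad\text{for all }d\in D_i(L).
\end{equation}
The other inclusion uses the regularity conditions of \cite{DL}:
\begin{itemize}
\item[$(C_1)$] $G(x_1)\in-\inte S$ for some $x_1\in C\cap\dom F$;
\item[$(C_2)$] $F$ is continuous at some $x_2\in C\cap\dom G$;
\item[$(C_3)$] $G$ is continuous at some $x_3\in C$.
\end{itemize}

\begin{theorem}[{Representation theorem, \cite[Theorem 4.1]{DL}}]\label{thm:main}
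Let $F$ be $K$-convex, $G$ be $S$-convex and $C$ be convex. If $i\in\{1,2,3\}$ and $(C_1),\dots,(C_i)$ hold, then $\epi(F+I_A)^*=\A_i$.
\end{theorem}

\begin{proof}
Fix $L\in\Lc(X,Y)$ and $y\in Y\setminus M_L\dn$. By \eqref{eq:dict} and \eqref{eq:weak}, it suffices to find $d\in D_i(L)$ with $y\notin M_d\dn$. Put $F_0:=F-L+y$. The arguments of $F$ and $G$ will be perturbed in the spaces
\[
X_F:=\begin{cases}\{0\},&i=1,\\ X,&i\ge2,\end{cases}\qquad\qquad
X_G:=\begin{cases}\{0\},&i\le2,\\ X,&i=3.\end{cases}
\]

$\bullet$ \emph{Step 1. Separation.} In $X_F\times Y\times X_G\times Z$ consider
\[
\Delta:=\bigcup_{x\in C}\ \{(h,a):F_0(x+h)<_Ka\}\times\{(h',b):G(x+h')\leqq_Sb\}.
\]
The conditions on $(x,h,a,h',b)$ define a convex set, so its projection $\Delta$ is convex. Also $0\notin\Delta$, since $F_0(x)<_K0$ with $x\in A$ would give $y\in M_L\dn$.

For $x=x_1$ both factors have interior points. The first is $\{0\}\times(F_0(x_1)+\inte K)$ if $i=1$. If $i\ge2$, it is a neighborhood of $(x_2-x_1,F_0(x_2)+e)$ by $(C_2)$. The second is $\{0\}\times(G(x_1)+S)$ if $i\le2$, and $\inte S\neq\emptyset$ by $(C_1)$. If $i=3$, it is a neighborhood of $(x_3-x_1,G(x_3)+s)$ for any $s\in\inte S$, by $(C_3)$.

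Hence there are continuous linear functionals $u^*,y^*,v^*,z^*$, not all zero, such that
\begin{equation}\label{eq:sep}
u^*(h)+y^*(a)+v^*(h')+z^*(b)\ge0\qquad\text{for all }(h,a,h',b)\in\Delta.
\end{equation}
Adding an element of $K$ to $a$, or of $S$ to $b$, does not leave $\Delta$. Therefore $y^*\ge0$ on $K$ and $z^*\ge0$ on $S$.

\medskip
$\bullet$ \emph{Step 2. The functional $y^*$ is not zero.} Suppose $y^*=0$. A linear functional that is nonnegative on a neighborhood of $0$ vanishes. We apply this to \eqref{eq:sep} once for each regularity condition.
\begin{itemize}
\item[$(C_1)$:] Take $x=x_1$ and $h=h'=0$. Then $z^*\ge0$ on $G(x_1)+S$, so $z^*=0$.
\item[$(C_2)$:] If $i\ge2$, take $x=x_2$ and $h'=0$. Then $u^*\ge0$ on $\dom F-x_2$, so $u^*=0$.
\item[$(C_3)$:] If $i=3$, take $x=x_3$ and $h=x_2-x_3$. Then $v^*\ge0$ on $\dom G-x_3$, so $v^*=0$.
\end{itemize}
Any remaining functional is defined on $\{0\}$. So all four vanish, a contradiction. Being nonzero and nonnegative on $K$, the functional $y^*$ is positive on $\inte K$. We rescale \eqref{eq:sep} so that $y^*(e)=1$.

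\medskip
$\bullet$ \emph{Step 3. The multipliers.} Regard a functional on $\{0\}$ as the zero functional on $X$, and set
\[
T:=z^*(\cdot)\,e\in\Lc_+(S,K),\qquad P:=u^*(\cdot)\,e,\qquad Q:=v^*(\cdot)\,e .
\]
Let $x\in C$, $h\in X_F$ and $h'\in X_G$ satisfy $x+h\in\dom F$ and $x+h'\in\dom G$. In \eqref{eq:sep} take $b=G(x+h')$ and $a=F_0(x+h)+\varepsilon e$, and let $\varepsilon\downarrow0$. This gives $y^*(y-m)\ge0$, where
\begin{align*}
m&:=(L-F)(x+h)-T(G(x+h'))-P(h)-Q(h')\\
&\phantom{:}=(L-P-F)(x+h)+(P+Q)(x)+(-Q-T\circ G)(x+h').
\end{align*}
By the second line, these vectors $m$ form exactly the set $M_d$, where for $i=1,2,3$ respectively
\[
d=(T,L),\qquad d=(T,\,L-P,\,P),\qquad d=(T,\,L-P,\,P+Q,\,-Q).
\]
Since $y^*>0$ on $\inte K$, no $m\in M_d$ satisfies $y<_Km$. Thus $y\notin M_d\dn$.
\end{proof}

\begin{remark}
In \cite{DL} the spaces are locally convex and Hausdorff and the cones are closed. None of this is used here. The proof also shows that $T$, $P$ and $Q$ can be taken with values in the line $\mathbb Re$, for any $e\in\inte K$ chosen in advance.
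\end{remark}

\section{Vector Inequalities: Vector Farkas Lemmas}

No convexity is assumed in Theorems \ref{thm:farkas} and \ref{thm:dual}. For $(L,y)\in\Lc(X,Y)\times Y$, the statements compared in \cite[Section 5]{DL} read as follows in our notation.
\begin{itemize}
\item[$(\alpha)$] $F(x)-L(x)+y\notin-\inte K$ whenever $x\in C$ and $G(x)\in-S$.
\item[$(\beta_i)$] For some $(T,L_1,\dots,L_i)\in D_i(L)$, one has $H_1^*(L_1)\uplus\dots\uplus H_i^*(L_i)\subset Y$, and the set $y-\sum_jH_j^*(L_j)$ misses $-\inte K$.
\end{itemize}

\begin{theorem}[{Stable Farkas lemma, \cite[Theorem 5.1]{DL}}]\label{thm:farkas}
For $i\in\{1,2,3\}$, one has $\epi(F+I_A)^*=\A_i$ if and only if $(\alpha)\Leftrightarrow(\beta_i)$ for all $(L,y)\in\Lc(X,Y)\times Y$.
\end{theorem}

\begin{proof}
Statement $(\alpha)$ says that $y\notin M_L\dn$. By \eqref{eq:sum}, the first requirement in $(\beta_i)$ says that $M_d\dn\ne Y$. Given this, the second says that $y\notin\big(\sum_jH_j^*(L_j)\big)\dn=M_d\dn$. So $(\beta_i)$ holds exactly when $y\notin M_d\dn$ for some $d\in D_i(L)$. Now apply \eqref{eq:dict}.
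\end{proof}

\section{Lagrange and Fenchel--Lagrange Duality}

The dual problems of \cite{DL}, with variables $T\in\Lc_+(S,K)$ and $L',L''\in\Lc(X,Y)$, are
\begin{align*}
({\rm VD}_1)\qquad&\wsup\bigcup_{T}-(F+I_C+T\circ G)^*(0),\\
({\rm VD}_2)\qquad&\wsup\bigcup_{T,L'}-\big[F^*(L')\uplus(I_C+T\circ G)^*(-L')\big],\\
({\rm VD}_3)\qquad&\wsup\bigcup_{T,L',L''}-\big[F^*(L')\uplus I_C^*(L'')\uplus(T\circ G)^*(-L'-L'')\big].
\end{align*}
Replacing $F$ by $F-L$ gives the problems $({\rm VP}^L)$ and $({\rm VD}_i^L)$. \emph{Stable strong duality} for the pair $({\rm VP})$--$({\rm VD}_i)$ means that
\[
\winf({\rm VP}^L)=\wmax({\rm VD}_i^L)\qquad\text{for all }L\in\Lc(X,Y),
\]
where the right side is the weak maximum of the union appearing in $({\rm VD}_i^L)$.

\begin{theorem}[{Stable strong duality, \cite[Theorem 6.1]{DL}}]\label{thm:dual}
For $i\in\{1,2,3\}$, one has $\epi(F+I_A)^*=\A_i$ if and only if stable strong duality holds for $({\rm VP})$--$({\rm VD}_i)$.
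\end{theorem}

\begin{proof}
Since $(H_1-L)^*(L')=H_1^*(L+L')$, the definitions and \eqref{eq:sum} give
\[
\winf({\rm VP}^L)=-\wsup M_L,\qquad
\wmax({\rm VD}_i^L)=-\wmin\bigcup_{d\in D_i(L)}\wsup M_d .
\]
By \eqref{eq:weak} and Lemma \ref{lem:att}, these sets agree for all $L$ if and only if \eqref{eq:key} holds.
\end{proof}

\begin{corollary}[{\cite[Corollaries 5.2 and 6.1]{DL}}]
Under the hypotheses of Theorem \ref{thm:main}, let $1\le j\le i$. Then $(\alpha)\Leftrightarrow(\beta_j)$ for all $(L,y)$, and stable strong duality holds for $({\rm VP})$--$({\rm VD}_j)$.
\end{corollary}

\begin{proof}
Apply Theorems \ref{thm:main}, \ref{thm:farkas} and \ref{thm:dual} with $j$ in place of $i$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{prop}}

$\bullet$ \emph{Proof of} (i) \emph{and} (ii). Put $U:=\wsup M$. By definition, $-\infty_Y\notin U$; the point $+\infty_Y$ lies in $U$ exactly when $M\dn=Y$; and $U\cap Y$ is the right side of \eqref{eq:wsup}. This settles the case $M\dn=Y$. In the remaining case it proves \eqref{eq:wsup}, which together with \eqref{eq:down} gives
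\begin{equation}\label{eq:app}
U-\inte K\subset M\dn,\qquad (U+K)\cap M\dn=\emptyset .
\end{equation}

Fix $y\in Y$ and let $J:=\{t\in\mathbb R:y+te\in M\dn\}$. This set is open, and contains $(-\infty,t]$ whenever it contains $t$. Choose $a\in M\dn$ and $b\in Y\setminus M\dn$. Since $e\in\inte K$, for large $t$ we have $y-te\in a-K$ and $y+te\in b+K$, so $-t\in J$ and $t\notin J$. Hence $J=(-\infty,\tau)$ for some $\tau\in\mathbb R$.

The point $u:=y+\tau e$ is not in $M\dn$. For $k\in\inte K$ and small $\varepsilon>0$,
\[
u-k=(u-\varepsilon e)-(k-\varepsilon e)\in M\dn-K=M\dn .
\]
So $u\in U$ by \eqref{eq:wsup}. If $y\in M\dn$, then $\tau>0$ and $y\in U-\inte K$. If $y\notin M\dn$, then $\tau\le0$ and $y\in U\cup(U+\inte K)\subset U+K$. With \eqref{eq:app} this proves (ii), and shows that $U-\inte K$ and $U\cup(U+\inte K)$ partition $Y$. Finally, $U$ misses $U+\inte K$ because it misses $U-\inte K$. Thus $U\in\Pp$.

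\medskip
$\bullet$ \emph{Proof of} (iii). The relation $U\preccurlyeq_KV$ says that $V$ misses $U\dn$. By \eqref{eq:down}, this is equivalent to $V\cup(V+\inte K)$ missing $U\dn$. As $V\in\Pp$, the complement of $V\cup(V+\inte K)$ is $V\dn$. \qed

\begin{thebibliography}{99}

\bibitem{ABW} Altangerel L, Bo\c{t} RI, Wanka G. Conjugate duality in vector optimization and some applications to the vector variational inequality. J Math Anal Appl. 2007;329:1010--1035.

\bibitem{Bot} Bo\c{t} RI. Conjugate Duality in Convex Optimization. Berlin: Springer; 2010.

\bibitem{BGW} Bo\c{t} RI, Grad SM, Wanka G. Duality in Vector Optimization. Berlin: Springer; 2009.

\bibitem{DGLLpre} Dinh N, Goberna MA, Long DH, L\'opez MA. Characterizing weak solutions for vector optimization problems. arXiv:1602.03367; 2016.

\bibitem{DGLL} Dinh N, Goberna MA, Long DH, L\'opez MA. New Farkas-type results for vector-valued functions: a non-abstract approach. J Optim Theory Appl. 2019;182:4--29.

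\bibitem{DL} Dinh N, Long DH. New representations of epigraphs of conjugate mappings and Lagrange, Fenchel-Lagrange duality for vector optimization problems. arXiv:2105.13299; 2021.

\bibitem{DLpert} Dinh N, Long DH. A perturbation approach to vector optimization problems: Lagrange and Fenchel-Lagrange duality. arXiv:2105.14312; 2021.

\bibitem{DNV} Dinh N, Nghia TTA, Vallet G. A closedness condition and its applications to DC programs with convex constraints. Optimization. 2010;59:541--560.

\bibitem{HLRT} Hern\'andez E, L\"ohne A, Rodr\'iguez-Mar\'in L, Tammer C. Lagrange duality, stability and subdifferentials in vector optimization. arXiv:1211.0419; 2012.

\bibitem{LT} L\"ohne A, Tammer C. A new approach to duality in vector optimization. Optimization. 2007;56:221--239.

\bibitem{Nieu} Nieuwenhuis JW. Supremal points and generalized duality. Math Operationsforsch Statist Ser Optim. 1980;11:41--59.

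\bibitem{Rudin} Rudin W. Functional Analysis. 2nd ed. New York: McGraw-Hill; 1991.

\bibitem{Tanino} Tanino T. Conjugate duality in vector optimization. J Math Anal Appl. 1992;167:84--97.

\end{thebibliography}
\end{document}
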